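# On the duality of multiobjective probabilistic constrained programming problems: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Prékopa's duality theorem for a pair of semi-infinite disjunctive problems arising from probabilistic constraints. The distribution functions are assumed continuous and quasi-concave on their compact, convex supports, and their level sets are restricted to these supports. If one problem has a finite optimum value, attained or not, then the other has the same value. The proof uses linear programming duality and one elementary lemma, and needs neither discretization nor strict quasi-concavity. An example shows that the restriction to the supports must be made in the constraints as well as in the objective functions.

## 1 Introduction

A linear programming problem with random right-hand side $\xi$ leads to the probabilistic constrained problem

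$$
\begin{aligned}
&\min c^Tx\\
&\text{subject to}\\
&Ax\ge b,\quad P(Tx\ge\xi)\ge p,\quad x\ge0,
\end{aligned}\tag{1}
$$

where $0<p<1$. If the c.d.f. $F$ of $\xi$ is continuous, then the probabilistic constraint is a disjunction: $Tx\ge s$ for at least one $s$ with $F(s)=p$. In the dual problem the same points $s$ appear in the objective function, through the minimum of the linear functions $s^Tz$.

Komáromi (1986, 1992) obtained duality theorems in which both problems have probabilistic constraints. Prékopa (2007, Theorem 5) extended the 1986 model by deterministic variables and constraints. His theorem concerns continuously distributed random vectors whose c.d.f.'s are strictly quasi-concave on their compact, convex supports. It states that if one problem is feasible with finite optimum value, then so is the other, and the values agree. The proof chooses dense sequences in two level surfaces, forms finite disjunctive problems, appeals to the duality theory of the discrete case and passes to a double limit. The convergence of the optimum values is asserted there without a detailed argument.

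We show that no approximation is needed. One cost vector and one right-hand side can be chosen so that a single pair of dual linear programs closes the gap. Linear programming duality, which the original proof also uses, is the only result quoted beyond elementary analysis. No Slater condition or boundedness of the feasible sets is required.

The ingredients are classical. Lemma 1 is a special case of the minimax theorem of Kneser (1952), and the sum of squares with which we prove it goes back to Brown, von Neumann (1950). The problems of Section 2 are homogeneous programs of the kind studied by Eisenberg (1961) and McLinden (1978). Fixing the worst data and then dualizing is the "primal worst equals dual best" idea of Beck, Ben-Tal (2009); see Zhen, Kuhn, Wiesemann (2021) for general versions under Slater or boundedness conditions. Our contribution is the short route from these ideas to Prékopa's theorem.

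Section 2 treats a pair of problems defined by two compact, convex sets. Section 3 derives Prékopa's theorem from it. Section 4 gives two examples concerning the formulation of the theorem.

## 2 A duality relationship for the case of two compact, convex sets

Optimum values are understood as infima and suprema, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. The duality theorem of linear programming (Gale, Kuhn, Tucker, 1951) states that, for a matrix $M$ and vectors $h,k$,

$$
\inf\{k^Tv\mid Mv\ge h,\ v\ge0\}=\sup\{h^Tw\mid M^Tw\le k,\ w\ge0\},\tag{2}
$$

provided that at least one of the two problems is feasible.

**Lemma 1.** *Let $K\subset R^d$ be nonempty, compact and convex, let $X\subset R^d$ be convex and let $\alpha$ be real. If $\max_{k\in K}k^Tv\ge\alpha$ for every $v\in X$, then there is a $k_*\in K$ such that $k_*^Tv\ge\alpha$ for every $v\in X$.*

**Proof.** The sets $\{k\in K\mid k^Tv\ge\alpha\}$, $v\in X$, are compact, so it suffices to satisfy the inequality for finitely many $v_1,\dots,v_N\in X$. Write $[t]_+=\max(t,0)$ and let $k_0$ minimize on $K$ the continuously differentiable function

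$$
f(k)=\sum_{i=1}^N[\alpha-k^Tv_i]_+^2 .
$$

Put $\lambda_i=[\alpha-k_0^Tv_i]_+$ and $\lambda=\sum_i\lambda_i$. If $\lambda=0$, then $k_0$ satisfies all $N$ inequalities. Otherwise $v=\sum_i\lambda_iv_i/\lambda$ belongs to $X$, and $k_0^Tv<\alpha\le k^Tv$ for some $k\in K$. Since $\nabla f(k_0)=-2\lambda v$, a small step from $k_0$ towards $k$ decreases $f$, a contradiction. □

Now let $H$ and $K$ be nonempty, compact, convex sets of right-hand sides and cost vectors. Then the sets

$$
\begin{aligned}
X&=\{v\ge0\mid Mv\ge h\text{ for some }h\in H\},\\
Z&=\{w\ge0\mid M^Tw\le k\text{ for some }k\in K\}
\end{aligned}\tag{3}
$$

are convex. Consider the two optimum values

$$
\alpha=\inf_{v\in X}\max_{k\in K}k^Tv,\qquad
\beta=\sup_{w\in Z}\min_{h\in H}h^Tw.\tag{4}
$$

**Theorem 1.** *If $H,K$ are nonempty, compact and convex, and one of $\alpha,\beta$ is finite, then $\alpha=\beta$. In particular, both $X$ and $Z$ are then nonempty.*

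**Proof.** Replacing $(M,H,K)$ by $(-M^T,-K,-H)$ turns $(\alpha,\beta)$ into $(-\beta,-\alpha)$, so we may assume that $\alpha$ is finite. If $v\in X$ and $w\in Z$, with $h,k$ as in (3), then $h^Tw\le w^TMv\le k^Tv$. Hence $\beta\le\alpha$.

By Lemma 1 there is a $k_*\in K$ with $k_*^Tv\ge\alpha$ on $X$. Take $k=k_*$ in (2). For every $h\in H$ the left-hand side is at least $\alpha$, because its feasible set lies in $X$. For some $h\in H$ it is finite, because $X\ne\emptyset$. By (2), the set

$$
Z_*=\{w\ge0\mid M^Tw\le k_*\}\subset Z
$$

is therefore nonempty, and so $\beta$ is finite. Since $Z_*$ does not depend on $h$, equation (2) applies to every $h\in H$ and gives

$$
\sup_{w\in Z_*}h^Tw\ge\alpha\qquad\text{for all }h\in H.\tag{5}
$$

Lemma 1, applied to $-H$, $Z$, $-\beta$, provides an $h_*\in H$ with $h_*^Tw\le\beta$ on $Z$. Taking $h=h_*$ in (5), we obtain $\alpha\le\beta$. □

## 3 The case of continuous distribution functions

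Let the random vectors $\xi\in R^r$, $\eta\in R^n$ have continuous c.d.f.'s $F$, $G$, and let $0<p_0,p_1<1$. Let $U$, $V$ be compact, convex sets with $P(\xi\in U)=P(\eta\in V)=1$. In Prékopa's theorem they are the supports. Define

$$
\begin{aligned}
S&=\{s\in U\mid F(s)\ge p_0\},&\qquad \tilde S&=\{s\in U\mid F(s)=p_0\},\\
C&=\{c\in -V\mid G(-c)\ge p_1\},& \tilde C&=\{c\in -V\mid G(-c)=p_1\}.
\end{aligned}\tag{6}
$$

The restriction of these sets to the supports is prescribed in Prékopa (2007), just before Theorem 5. That report uses $\tilde C$ for both the level set of $G$ and its negative. We take the sign required by its constraints and its discrete model, where the efficient points of $\eta$ are the vectors $-c$.

For matrices $A,B,T,W$ and vectors $b,q$ of compatible sizes, the two problems, numbered (21) and (22) in the report, are

$$
\begin{aligned}
&\inf\Big\{\max_{c\in\tilde C}c^Tx+q^Ty\Big\}\\
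&\text{subject to}\\
&Ax+By\ge b\\
&Tx+Wy\in\bigcup_{s\in\tilde S}(s+R^r_+)\\
&x\ge0,\ y\ge0
\end{aligned}\tag{7}
$$

and

$$
\begin{aligned}
&\sup\Big\{\min_{s\in\tilde S}s^Tz+b^Tu\Big\}\\
&\text{subject to}\\
&W^Tz+B^Tu\le q\\
&-T^Tz-A^Tu\in\bigcup_{c\in\tilde C}(-c+R^n_+)\\
&z\ge0,\ u\ge0.
\end{aligned}\tag{8}
$$

The following is Prékopa's theorem, with the strictness assumption removed.

**Theorem 2.** *Assume that the continuous c.d.f.'s $F$, $G$ are quasi-concave on the compact, convex sets $U$, $V$, respectively. If one of the problems (7), (8) is feasible with finite optimum value, then so is the other, and the two values coincide.*

**Proof.** The sets $S$, $C$ are compact by continuity and convex by quasi-concavity. We first show that they may replace $\tilde S$, $\tilde C$ in both problems.

Given $s\in S$, choose a point $a$ of the compact set $\{t\in U\mid t\le s\}$ with the smallest sum of coordinates. The only $t\in U$ with $t\le a$ is $a$ itself, so $F(a)=P(\xi=a)$, which is $0$ because $F$ is continuous. Thus $F$ takes the value $p_0$ on the segment from $a$ to $s$, that is, some $\tilde s\in\tilde S$ satisfies $\tilde s\le s$. Likewise, for every $c\in C$ some $\tilde c\in\tilde C$ satisfies $\tilde c\ge c$. Since $\tilde S\subset S$, $\tilde C\subset C$ and $x,z\ge0$, dropping the tildes changes neither the feasible sets nor the objective values.

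If $S$ or $C$ is empty, then neither problem has a finite optimum value. Otherwise (7), (8) are the problems (4) with

$$
M=\begin{pmatrix}T&W\\A&B\end{pmatrix},\quad
H=S\times\{b\},\quad K=C\times\{q\},\quad
v=\begin{pmatrix}x\\y\end{pmatrix},\quad
w=\begin{pmatrix}z\\u\end{pmatrix},
$$

and Theorem 1 applies. □

**Remark 1.** The report treats its problems (19), (20) as another form of the same pair. In them the disjunctive constraints are written as

$$
P(Tx+Wy\ge\xi)\ge p_0,\qquad P(-T^Tz-A^Tu\ge\eta)\ge p_1.\tag{9}
$$

Theorem 2 covers this form whenever the two forms agree, and they do agree if $U$ and $V$ are boxes. Indeed, let $e$ be the upper corner of $U$ and suppose that $F(t)\ge p_0$. The componentwise minimum of $t$ and $e$ lies in $U$, and $F$ has the same value there as at $t$. Hence $t\in S+R^r_+=\tilde S+R^r_+$. The converse follows from the monotonicity of $F$, and $G$ is treated in the same way.

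For instance, a logconcave density has a c.d.f. that is logconcave in the entire space (Prékopa, 1973). For such densities with arbitrary compact supports, we obtain duality with the constraints (9) by taking for $U,V$ boxes that contain the supports. If $U,V$ are the supports themselves and the two forms differ, then the assertion with the constraints (9) can be false; see Example 2.

## 4 Two examples

The examples are not needed for the proof. They explain why Theorem 2 is stated for optimum values and in the disjunctive form.

Let $n=1$, let $\eta$ be uniform on $V=[-1,1]$ and let $p_1=1/2$, so that $\tilde C=\{0\}$. Take $A=0$, $T=0$, $W=I$ and $q=(1,0)^T$. Then $x$ plays no role, and the constraint involving $\eta$ always holds, in either form. Let $\xi$ be uniform on the triangle $U$ with vertices $(0,0)$, $(2,1)$, $(1,2)$. For $s\in U$,

$$
F(s)=\frac23\Big(s_1s_2-\frac{s_1^2+s_2^2}{4}\Big)=\frac{(s_1+s_2)^2-3(s_1-s_2)^2}{12}.
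$$

This is a product of two independent linear forms that are positive on $U\setminus\{0\}$, so $F$ is strictly quasi-concave on $U$. All of Prékopa's assumptions hold.

**Example 1** (the optimum need not be attained). Let $p_0=1/3$, $B=(-1,-1)$ and $b=-2$. On $\tilde S$ we have $s_1+s_2=\sqrt{4+3\delta^2}$, where $\delta=s_1-s_2$. The only feasible $y$ in (7) is therefore $(1,1)^T$, and the optimum value is $1$. A feasible solution of (8) has $z_1\le1+u$ and $z_2\le u$. For every $s\in\tilde S$ its objective value is at most

$$
s_1+u(s_1+s_2-2)=1+\delta/2+O(\delta^2),
$$

which is less than $1$ for small negative $\delta$. Thus the supremum in (8), equal to $1$ by Theorem 2, is not attained.

**Example 2** (the restriction cannot be made in the objective functions alone). Let $p_0=3/4$, $B=0$ and $b=0$. Then $\tilde S=\{(3/2,3/2)^T\}$, and both (7) and (8) have optimum value $3/2$. Now replace the disjunctive constraints by (9). The second problem is unchanged. In the first, $y=(4/3,2)^T$ becomes feasible, since

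$$
P(\xi\le y)=P(\xi_1\le4/3)=7/9>3/4 .
$$

Its optimum value is thus at most $4/3$, and the two values differ.
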